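\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UI}{\textup{\texttt{UI}}}
\newcommand{\CP}{\textup{\texttt{CP}}}

\title{Conformal Prediction with Imputed Labels:\\ A Coin-Flip Proof of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertain imputation (\UI), due to Feldman, Bates, and Romano, adapts conformal
prediction to corrupted labels by replacing each of them with a prediction plus
a resampled residual. Their main theorem states that the resulting interval
covers the clean test label at the nominal rate. We give a short, self-contained
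proof of this theorem under its original assumptions. A coupling writes the
imputed test label as the clean label plus symmetric noise. At each endpoint of
the interval, this noise either leaves the label on the same side or lets a fair
coin choose the side. The clean label is on the outer side with probability at
most one half, so the coin can only make a miss more likely. This observation
replaces the calculation with conditional distribution functions in the
original proof.
\end{abstract}

\section{Introduction}

A prediction interval is useful only if it contains the outcome as often as it
claims to. Conformal prediction (\CP)~\citep{vovk2005} secures this property for
any fitted model by measuring the model's errors on held-out labeled samples.
When some of those labels are missing or wrong, the measured errors no longer
represent the test error, and the guarantee is lost.

A small example shows why filling in the labels requires care. Let the response
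be standard normal, let the model predict $0$, and delete each calibration label
with probability $1/2$. If we replace the deleted labels by their mean, then half
of the measured errors vanish. With a large calibration set, an interval
calibrated for $90\%$ coverage then covers about $80\%$ of the test labels.

\citet{fbr2025} restore the lost variability by adding a randomly drawn residual
to each imputed value. Their method, \emph{uncertain imputation} (\UI), relies on
\emph{privileged information} (PI), that is, variables recorded for the training
samples but not for the test sample. The main theorem of their paper, Theorem~4,
shows that \UI{} is valid even when the imputation model makes large errors,
provided that an independence condition and a shape condition hold. The purpose
of this note is to prove that theorem more simply.

\subsection{Our contribution}

We make two changes to the argument. First, we construct the imputed test label
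from the test sample's \emph{own} noise and resample only the model error. One
identity between random variables then describes both corrupted and uncorrupted
samples, so a single comparison handles both.

Second, we make that comparison by conditioning on two magnitudes: the size of
the perturbation and the distance from the clean label to an endpoint. Since a
sum has the sign of its larger summand, all that remains is to compare a biased
coin with a fair one.

The complete proof, given in Appendix~\ref{app:proofs}, takes less than a page.
The theorem is due to \citet{fbr2025}, and so are two ideas that we retain:
applying \CP{} to an imputed test label, and using the symmetry of the difference
of two model errors. Theirs is the only earlier proof known to us, and
Appendix~\ref{app:comparison} compares the two.

\subsection{Problem setup}\label{sec:setup}

Let $\{(X_i,Y_i,\tilde Y_i,Z_i,M_i)\}_{i=1}^{n+1}$ be i.i.d. Here $X_i$ is a
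feature vector, $Y_i\in\mathbb{R}$ is the clean label, $Z_i$ is the PI, and
$M_i\in\{0,1\}$ marks corruption. The recorded label $\tilde Y_i$ equals $Y_i$
when $M_i=0$ and is unrestricted otherwise. We observe
$(X_i,\tilde Y_i,Z_i,M_i)$ for $i\le n$. We write $(X,Y,Z,M)$ for the test sample,
which has index $n+1$ and of which only $X$ is observed. Given $\alpha\in(0,1)$,
the aim is a prediction set $C$ with
\[
  \PP(Y\in C(X))\ge 1-\alpha .
\]
The models are fitted on a separate training fold. As in the original proof, we
treat them as fixed, so all assumptions and probabilities below are conditional
on that fold.

\section{Background and related work}

\subsection{Conformal prediction}

We need one standard fact~\citep{vovk2005}. Let $S_1,\dots,S_{m+1}$ be
exchangeable real scores, let $k=\lceil(1-\alpha)(m+1)\rceil$, and let $Q$ be the
$k$-th smallest of $S_1,\dots,S_m,\infty$. Then
\begin{equation}\label{eq:cp}
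  \PP(S_{m+1}>Q)\le\alpha .
\end{equation}
Indeed, $S_{m+1}>Q$ says that $S_{m+1}$ strictly exceeds at least $k$ other
scores. At most $m+1-k\le\alpha(m+1)$ of the scores have this property, and each
is equally likely to have it.

\subsection{Conformal prediction with noisy labels}

The closest precursor of the theorem is the work of \citet{einbinder2024}, on
which \citet{fbr2025} build. Its Proposition~1 shows that symmetric additive
label noise makes \CP{} conservative when $Y\mid X$ is symmetric and unimodal and
the interval contains the median. Its Theorem~A.4 relaxes the distributional
assumption in exchange for conditions on the interval. These results concern
noise that is symmetric given the features, which the error of an imputed label
need not be. \citet[Proposition~2.3]{guille2024} make no shape assumption and
obtain the weaker rate $1-2\alpha$ for noise-free outputs under median-zero noise.

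The inequality in our Lemma~\ref{lem:coin} is a one-endpoint form of the
comparison made by \citet{einbinder2024} and \citet{fbr2025}; we contribute only
its proof. Conditioning on magnitudes so that signs become coin flips is a
classical device; see, e.g., \citet{efron1969}. No result cited in this subsection
is invoked in our argument.

\section{Methods}

We first recall the procedure and state its guarantee. We then explain the idea
of the proof.

\subsection{Uncertain imputation}

The training fold $\mathcal I_1$ yields a predictive model $\hat f(x)$ and an
imputation model $\hat g(x,z)$. Let $E=Y-\hat g(X,Z)$ be the residual of the
latter. For each index $i$ in the calibration fold $\mathcal I_2$, draw
$e_i\sim P_{E\mid Z=Z_i}$ using fresh randomness, and set
\begin{equation}\label{eq:impute}
  \bar Y_i=
  \begin{cases}
    Y_i, & M_i=0,\\
    \hat g(X_i,Z_i)+e_i, & M_i=1.
  \end{cases}
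\end{equation}
In applications, $P_{E\mid Z}$ is estimated on a third fold. The theorem of
\citet{fbr2025} concerns draws from the true distribution, as above.

Given a real-valued score function $\mathcal S$, let $Q$ be the
$\lceil(1-\alpha)(|\mathcal I_2|+1)\rceil$-th smallest among the scores
$\mathcal S(X_i,\bar Y_i;\hat f)$, $i\in\mathcal I_2$, and $\infty$. The output is
\[
  C^{\UI}(x)=\{y:\mathcal S(x,y;\hat f)\le Q\}.
\]
Note that $Q$ is independent of the test sample.

\begin{theorem}[{Validity of \UI; \citealp[Theorem~4]{fbr2025}}]\label{thm:ui}
In the setup of Section~\ref{sec:setup}, let $(X,Y)\indep M\mid Z$, and let
$Y=g^*(X,Z)+\varepsilon$ with $\varepsilon\indep X\mid Z$. Let the prediction set
be an interval, $C^{\UI}(x)=[a(x),b(x)]$, and assume the following.
\begin{enumerate}
  \item The model error $R=\hat g(X,Z)-g^*(X,Z)$ satisfies
  $R\indep\bigl(g^*(X,Z),\,C^{\UI}(X)\bigr)\mid Z$.
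  \item For $P_{X,Z}$-almost every $(x,z)$, the law of $Y\mid X=x,Z=z$ has a
  density $f_{x,z}$ such that, for all $v>0$,
  \[
    f_{x,z}(b(x)+v)\le f_{x,z}(b(x)-v)
    \quad\text{and}\quad
    f_{x,z}(a(x)-v)\le f_{x,z}(a(x)+v).
  \]
\end{enumerate}
Then $\PP(Y\in C^{\UI}(X))\ge1-\alpha$.
\end{theorem}

The endpoints depend on $Q$, so Assumption~2 is understood to hold almost surely.
We allow $a(x)=-\infty$ and $b(x)=\infty$, with $f_{x,z}(\pm\infty)=0$. One could
also read Assumption~1 conditionally on the calibration data. That version
implies the one above, because $(R,Z)$ is independent of those data, so both
readings are covered.

\subsection{Why is \UI{} conservative?}

A fresh residual consists of fresh noise minus a fresh model error $R'$. An
imputed value never uses its sample's own noise $\varepsilon$, so $\varepsilon$
can serve as the fresh noise. With this choice, the imputed test label is
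\[
  Y+D,\qquad D=M(R-R'),
\]
whether or not the sample is corrupted. By~\eqref{eq:cp}, the interval misses
$Y+D$ with probability at most $\alpha$.

Now fix $Z$ and consider one endpoint. Reveal $|D|$ and the distance from $Y$ to
the endpoint, keeping both signs hidden. If $|D|$ is the smaller of the two, then
$Y+D$ and $Y$ lie on the same side. If it is the larger, then the side of $Y+D$ is
given by the sign of $D$, which is a fair coin, whereas Assumption~2 says that
the side of $Y$ is a coin that favors the inner side. In both cases, $Y$ is no
more likely than $Y+D$ to be on the outer side. Appendix~\ref{app:proofs} gives
the formal proof.

\section{Discussion}

The proof isolates the role of each assumption. Assumption~1 makes the
perturbation independent of the label's position relative to the interval, and
Assumption~2 determines the bias of one coin. The coupling also shows that when
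$R$ is a function of $Z$, we have $D=0$, so clean and imputed labels are covered
with the same probability. This recovers the equality case in Lemma~4 of
\citet{fbr2025}. Like the original theorem, our result does not account for the
error in estimating $P_{E\mid Z}$. The analysis of inaccurate weights in the same
paper concerns a different procedure and is not treated here.

\appendix

\section{Theoretical results}\label{app:proofs}

\subsection{Comparing two coins}

\begin{lemma}\label{lem:coin}
Let $U$ and $D$ be independent, with $D$ real and symmetric about $0$. Suppose
that, apart from a possible atom at $-\infty$, $U$ has a density $h$ with
$h(v)\le h(-v)$ for all $v>0$. Then
\[
  \PP(U>0)\le\PP(U+D>0).
\]
\end{lemma}

\begin{proof}
Condition on $|U|=u$ and $|D|=d$. Almost surely $u\ne d$, since $U$ is independent
of $D$ and has no finite atoms. If $u>d$, the two events coincide. If $u<d$, then
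$U+D$ has the sign of $D$ and is positive with probability $1/2$, whereas $U$ is
positive with probability $h(u)/(h(u)+h(-u))\le1/2$.
\end{proof}

\subsection{Uncertain imputation}

\begin{proof}[Proof of Theorem~\ref{thm:ui}]
Write $G=g^*(X,Z)$ and $[A,B]=C^{\UI}(X)$. Draw $R'\sim P_{R\mid Z}$ using fresh
randomness, and put $D=M(R-R')$. We have $(X,\varepsilon)\indep M\mid Z$ and
$\varepsilon\indep X\mid Z$, and $Q$ is independent of the test sample. Hence
\begin{equation}\label{eq:indep}
  (X,Q),\ \varepsilon,\ M,\ R'\quad\text{are mutually independent given }Z.
\end{equation}

\emph{The interval covers $Y+D$.}
The variable $Y+D$ equals $Y$ if $M=0$, and equals $\hat g(X,Z)+(\varepsilon-R')$
if $M=1$. Given $Z$, the error $R$ is a function of $X$, so by~\eqref{eq:indep}
the term $\varepsilon-R'$ has the law of $\varepsilon-R=E$ and is independent of
$(X,M)$. Thus $(X,Y+D)$ and the pairs $(X_i,\bar Y_i)$ from~\eqref{eq:impute} are
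i.i.d., and~\eqref{eq:cp} gives
\begin{equation}\label{eq:noisy}
  \PP(Y+D\notin[A,B])\le\alpha .
\end{equation}

\emph{It covers $Y$ at least as often.}
Condition on $Z=z$. Both $R$ and $(G,A,B)$ are functions of $(X,Q)$, and they are
independent by Assumption~1. By~\eqref{eq:indep}, the five variables $(G,A,B)$,
$\varepsilon$, $M$, $R$, $R'$ are therefore mutually independent. It follows that
$D$ is symmetric (swap $R$ and $R'$) and independent of
$(Y,A,B)=(G+\varepsilon,A,B)$.

Since $Q$ is independent of the test sample, the densities of $Y-B$ and $A-Y$ at
$v\in\mathbb R$ are
\[
  \EE[f_{X,z}(B+v)\mid Z=z]\quad\text{and}\quad\EE[f_{X,z}(A-v)\mid Z=z],
\]
and both satisfy the condition of Lemma~\ref{lem:coin} by Assumption~2. Applying
the lemma to $(Y-B,\,D)$ and to $(A-Y,\,-D)$ yields
\[
  \PP(Y>B\mid Z)\le\PP(Y+D>B\mid Z),
  \qquad
  \PP(Y<A\mid Z)\le\PP(Y+D<A\mid Z).
\]
Adding these, averaging over $Z$, and using~\eqref{eq:noisy}, we obtain
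$\PP(Y\notin[A,B])\le\alpha$.
\end{proof}

\section{Comparison with the original proof}\label{app:comparison}

The proof in \citet[Appendix~A.2]{fbr2025} has four stages, which correspond to
ours as follows.
\begin{enumerate}
  \item Their Lemma~3 introduces an independent sample and an auxiliary label
  equal in distribution to $Y$, and later exchanges that label for $Y$. Our
  coupling involves $Y$ itself, so no auxiliary label appears.
  \item Most of that lemma is a calculation. It splits on the sign of $R-R'$,
  integrates over its value, conditions on $X$, rearranges distribution functions
  into the masses of two strips, compares the strips, and integrates back twice.
  Lemma~\ref{lem:coin} replaces this calculation. It also allows an atom of
  $R-R'$ at zero, where the calculation uses $\PP(R-R'\ge0\mid Z)=1/2$.
  \item Their Lemma~4 decomposes the coverage probability according to $M$ and
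  reassembles it. Here $M$ is a factor of $D$, which remains symmetric, so this
  stage disappears.
  \item The final stage applies the lemmas conditionally on the calibration data,
  and so uses Assumption~1 in its conditional form. We keep the endpoints random
  throughout and use the assumption as stated.
\end{enumerate}

\end{document}
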